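# The Worst-Case Query Complexity of Bayesian Meta-Learning with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation makes one meta-gradient almost as cheap for a diagonal Gaussian prior as for an isotropic one. This leaves open the total cost of learning the prior. The present work determines that cost, in the worst case over smooth convex losses, for learners that access the likelihood through pointwise values and derivatives. Tasks are drawn from a Gaussian prior on $\mathbb R^d$ with mean entries bounded by $\sqrt d$ and with $M$ unknown variances in $[1,2]$, each shared by about $d/M$ coordinates. For $M\le d/4$ and $1\le\epsilon\le d$, finding a product prior whose predictive log-loss is within $\epsilon$ of optimal takes $(\Theta(d/\epsilon))^{M/2}$ queries, up to a polynomial factor whose degree is independent of $M$. Grid search over the variances attains this rate. When the mean is known to be zero, the rate is instead $(\Theta(d/(M+\epsilon)))^{M/2}$. At constant accuracy, an isotropic prior thus costs polynomially many queries, while a diagonal prior costs $d^{\Theta(d)}$, or $2^{\Theta(d)}$ with zero mean. The lower bounds are unconditional, allow unlimited tasks and derivatives of every order, and hold with well-conditioned inner problems. They use constructed likelihoods whose training and validation examples involve different coordinates.

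## 1 Introduction

Meta-learning uses many small datasets to estimate a prior, so that a new task can be solved from few examples. In gradient-based methods, the shared initialization plays the role of a Gaussian prior mean (Finn, Abbeel, and Levine 2017; Grant et al. 2018). Later methods differ in how much of the covariance they learn. Implicit MAML (iMAML) uses an isotropic prior (Rajeswaran et al. 2019). Modular shrinkage learns one variance per module (Chen et al. 2020), and variational methods learn one per coordinate (Ravi and Beatson 2019).

Zhang et al. (2023) brought implicit differentiation to the last class. Their implicit Bayesian meta-learning (iBaML) computes the meta-gradient of a diagonal prior at about twice the cost of iMAML, with bounds on the gradient error. This suggests that expressive priors can be scalable. However, the cost of a meta-gradient does not say how many are needed, which raises the question: *How does the total cost of finding a good prior grow with its expressiveness?*

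Existing theory addresses neighboring questions. Bi-level analyses bound the cost of reaching a stationary point (Ji, Yang, and Liang 2021). Statistical analyses count tasks (Konobeev, Kuzborskij, and Szepesvári 2021; Riou, Alquier, and Chérief-Abdellatif 2023). Online methods learn per-coordinate scales efficiently, but optimize regret bounds rather than the Bayes risk (Khodak, Balcan, and Talwalkar 2019). Hardness is known for general bi-level programs and for validation-based tuning (Bolte et al. 2024; Sharma 2026), where the data need not follow the model.

The closest positive results concern Gaussians observed through a convex partition. With known covariance, the log-likelihood is concave in the mean, which permits efficient estimation (Fotakis et al. 2021; Kalavasis et al. 2026). To our knowledge, matching query bounds for unknown variances have not been available.

This paper answers the question for well-specified tasks with smooth convex losses, variances in $[1,2]$, and mean entries bounded by $\sqrt d$. The rates below are worst-case query counts, up to polynomial factors. There are three contributions.

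i) With $M\le d/4$ unknown variances and accuracy $1\le\epsilon\le d$, the complexity is $(\Theta(d/\epsilon))^{M/2}$. Hence no meta-gradient method built on pointwise queries, explicit or implicit, improves on the exponential factor of grid search by more than a constant per variance.

ii) With zero mean, the complexity is $(\Theta(d/(M+\epsilon)))^{M/2}$. Although the mean alone is easy to learn, not knowing it raises the cost of a diagonal prior from $2^{\Theta(d)}$ to $d^{\Theta(d)}$ at constant accuracy.

iii) Both lower bounds follow from one construction. Labels that reveal nothing about the prior can still supply curvature, and this curvature can conceal an unstructured search problem inside a convex loss.

## 2 Preliminaries and problem statement

This section specifies the statistical goal and the measure of cost. Throughout, $c$ and $C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural.

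### 2.1 Meta-learning setups

Tasks are independent and identically distributed. Task $t$ has a parameter $\theta_t\in\mathbb R^d$ drawn from an unknown prior $\pi_*$, and inputs $X_t=(X_t^{\rm tr},X_t^{\rm val})$ drawn independently of $\theta_t$. Given these, the labels $y_t^{\rm tr}$ and $y_t^{\rm val}$ are drawn independently from the likelihood. Their negative log-likelihoods are the losses $\ell_t^{\rm tr}(\theta)$ and $\ell_t^{\rm val}(\theta)$. Write $\ell_t:=\ell_t^{\rm tr}+\ell_t^{\rm val}$.

Let $P_\pi$ denote the law of the labels under a prior $\pi$. The *excess risk* of $\pi$ is

$$
\mathcal E(\pi):=\mathbb E\log\frac{P_{\pi_*}(y_t^{\rm val}\mid y_t^{\rm tr};X_t)}{P_{\pi}(y_t^{\rm val}\mid y_t^{\rm tr};X_t)}. \tag{1}
$$

This is the population suboptimality in the Bayesian objective of Zhang et al. (2023), before their variational relaxation.

Fix a known partition of the coordinates into $M$ groups whose sizes differ by at most one. For $v\in[1,2]^M$, let $D_v$ be the diagonal matrix with entry $v_j$ on group $j$. Define

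$$
\mathcal P_M:=\{\mathcal N(m,D_v):\ \|m\|_\infty\le\sqrt d,\ v\in[1,2]^M\},
$$

and let $\mathcal P_M^0$ be the subclass with $m=0$. The choice $M=1$ gives isotropic priors, and $M=d$ gives diagonal priors.

### 2.2 Scalability of learning the prior

A learner sees the labels of as many tasks as it wishes, and accesses their inputs through an oracle. A *query* names a task, its training or validation part, and a point $\theta$. It returns the value and derivatives of that loss at $\theta$.

Our algorithms use only values and gradients. Our lower bounds allow a query to return derivatives of every order, for every possible value of the labels. Monte Carlo implementations of iBaML and of explicit backpropagation both fit this model.

A learner may be randomized and adaptive. It outputs a product distribution $\hat\pi$, such as an arbitrary diagonal Gaussian. It *$\epsilon$-learns* a class if $\mathcal E(\hat\pi)\le\epsilon$ with probability at least $2/3$, for each $\pi_*$ in that class.

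## 3 Query complexity of Bayesian meta-learning

We first describe two search procedures and the construction that limits every learner, and then state the matching bounds. The proofs are in the Appendix.

### 3.1 Searching for a prior, and hiding one

Define the evidence of task $t$ and the empirical objective by

$$
Z_t(m,v):=\mathbb E_{\theta\sim\mathcal N(m,D_v)}\,e^{-\ell_t(\theta)},\qquad \hat F(m,v):=-\frac1T\sum_{t=1}^T\log Z_t(m,v).
$$

For convex losses, $\hat F$ is convex in $m$ by Prékopa's theorem. Only the variances then require a search.

> **Algorithm 1: Grid search over the variances**
>
> 1. **Inputs:** $T$ tasks and an accuracy $\epsilon$.
> 2. Split $[1,2]$ into $\lceil\frac12\sqrt{d/\epsilon}\rceil$ equal intervals. Let $\mathcal G$ be the $M$-fold product of their midpoints.
> 3. For each $v\in\mathcal G$, minimize $\hat F(m,v)$ over $\|m\|_\infty\le\sqrt d$ to accuracy $\epsilon/8$, and estimate the resulting value within $\epsilon/16$.
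> 4. **Output:** the pair $(m,v)$ with the smallest estimate.

When the mean is known, posterior samples from a coarser grid can be reweighted to serve nearby variances. This idea comes from Monte Carlo likelihood estimation (Geyer and Thompson 1992; Buta and Doss 2011), and it will give the second upper bound.

For the lower bounds, consider a logistic label $a\in\{\pm1\}$ with conditional mean $\tanh\theta_i$. Its loss has curvature $\operatorname{sech}^2\theta_i$. Yet under any centered Gaussian prior, $a$ is a fair coin. Such curvature can offset the nonconvexity of additional labels, which are informative only at well-chosen query points.

The next lemma makes this precise. It concerns one block of coordinates, and a task will use two copies of that block. Its ingredients are:

- a base likelihood for a finite label $y_0$, with $C^\infty$ loss $\ell_0(\theta;y_0)$;
- a $C^\infty$ feature map $\Phi=(\Phi_1,\dots,\Phi_p)$ into a box with side lengths $\Delta_1,\dots,\Delta_p>0$;
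- finitely many product priors $\pi_s$ and Borel subsets $A_s$ of the box, indexed by $s\in\mathcal S$.

Write $\partial_u$ for the derivative along $u$, and $\mathbb P_s$ for probability under $\pi_s$.

**Lemma 1 (Hiding a search problem in a convex loss).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\epsilon\ge1$, $k:=\lceil20\epsilon\rceil$ and $w:=C_0\sqrt k$. Suppose that:*

*(C1) For all $y_0,\theta,u$,*
$$\sum_{l}\big[(\partial_u\Phi_l)^2+\Delta_l|\partial_u^2\Phi_l|\big]\le5\,\partial_u^2\ell_0\le10\|u\|^2.$$

*(C2) The law of $y_0$ is the same for all $s$, and $\mathbb P_s(\Phi\in E\mid y_0)\le2^M\,\mathbb P_s(\Phi\in E)$ for all Borel $E$.*

*(C3) $\mathbb P_s(\Phi\in A_s)\ge0.98$, and distinct sets $A_s$ are at distance at least $2w$.*

*Define the cells $\Omega_s:=\{\theta:\operatorname{dist}(\Phi(\theta),A_s)<w\}$. Let $J\le e^k$ be the largest number of cells to each of which one product prior can give mass above $e^{-k}$.*

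*Then there is a task model on two copies of the block, with convex $3$-smooth losses, for which every learner that $\epsilon$-learns $\{\pi_s\otimes\pi_s\}$ with at most $Q$ queries satisfies*

$$
2^{M+1}Q+J\ge|\mathcal S|/3. \tag{2}
$$

### 3.2 Theoretical analysis

The results use two assumptions. Neither requires the prior to be identifiable.

**Assumption 1.** Tasks follow the model of Section 2.1, with $\pi_*$ in the class being learned.

**Assumption 2.** Each training and validation loss is twice continuously differentiable, with Hessian between $0$ and $\beta I$.

Below, $\mathrm{poly}$ denotes a fixed polynomial in $d$, $\beta$ and $1/\epsilon$ that does not depend on $M$.

**Theorem 1 (Upper bounds).** *Let $1\le M\le d$ and $0<\epsilon\le d$. Under Assumptions 1–2, with $T=\lceil Cd^6/\epsilon^2\rceil$ tasks:*

*(a) Algorithm 1 $\epsilon$-learns $\mathcal P_M$ using $(d/\epsilon)^{M/2}\cdot\mathrm{poly}$ queries and arithmetic operations.*

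*(b) $\mathcal P_M^0$ can be $\epsilon$-learned using $\big(Cd/(M+\epsilon)\big)^{M/2}\cdot\mathrm{poly}$ queries.*

The main result is that both exponential factors are necessary.

**Theorem 2 (Lower bounds).** *For each choice of $d,M,\epsilon$ below, there is a task model satisfying Assumptions 1–2 with $\beta=3$ for which the following holds, however many tasks the learner uses.*

*(a) If $M\le d/4$ and $\epsilon\ge1$, then $\epsilon$-learning $\mathcal P_M$ requires at least $(cd/\epsilon)^{M/2}-1$ queries.*

*(b) If $M\le d$ and $\epsilon>0$, then $\epsilon$-learning $\mathcal P_M^0$ requires at least $\big(cd/(M+\epsilon)\big)^{M/2}-1$ queries.*

The two rates differ because of sampling noise. In (b), the likelihood reads the variances from a single draw of $\theta$, with noise of norm about $\sqrt M$. This limits the number of separated cells. In (a), the mean stores a much more precise copy of the variances. Extra labels compare that copy with the noisy reading. They supply the curvature needed to use the copy, yet remain fair coins under every candidate prior.

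**Corollary 1 (Isotropic versus diagonal priors).** *Fix $\epsilon>0$ and $\beta\ge3$, and let $d\to\infty$. The worst-case query complexity under Assumptions 1–2 is as follows.*

| Prior class | Queries |
|---|---|
| Isotropic, $\mathcal P_1$ | $d^{O(1)}$ |
| $\mathcal P_M$ with $M$ fixed | $d^{M/2+O(1)}$, with $O(1)$ independent of $M$ |
| Diagonal with zero mean, $\mathcal P_d^0$ | $2^{\Theta(d)}$ |
| Diagonal, $\mathcal P_d$ | $d^{\Theta(d)}$ |

*For $\mathcal P_d^0$, the lower bound $2^{\Omega(d)}$ persists for all $\epsilon\le c'd$, where $c'>0$ is absolute.*

The fixed guess $\mathcal N(0,\frac32I)$ has excess risk at most $d/16$ on $\mathcal P_d^0$, by (5) below. Thus $2^{o(d)}$ queries improve on this worst-case guarantee by at most a constant factor.

**Remark 1 (The inner problem is well conditioned).** Consider the mean-field inner problem of iBaML for a convex $3$-smooth loss and prior variances in $[1,2]$. It is $\frac12$-strongly convex in the posterior means and standard deviations $\sigma_i$. At its minimizer,
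$$\sigma_i^{-2}=[D_v^{-1}]_{ii}+\mathbb E\,\partial_i^2\ell_t^{\rm tr}\in[\tfrac12,4].$$
The Hessian there has spectrum in $[\frac12,8]$. In variance coordinates it becomes the matrix $\mathbf H_t$ that iBaML inverts, with spectrum in $[\frac1{16},8]$. Moreover, in the hard tasks the optimal variational posterior equals the prior on the validation block. The lower bounds therefore stem from neither ill conditioning nor variational error.

**Remark 2 (Low-rank tasks).** Suppose that, given its inputs, each task's likelihood depends on only $r$ linear forms in $\theta$. For $\epsilon\le r$, the grid factor in Theorem 1(a) improves to $(r/\epsilon)^{M/2}$. Indeed, (5) then holds with $r$ in place of $d$, because the generalized eigenvalues of the projected covariances lie between the extreme variance ratios. Conversely, running the construction on $r$ coordinates gives the lower bound $(cr/\epsilon)^{M/2}-1$ for $M\le r/4$ and $\epsilon\ge1$.

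**Remark 3 (Scope).** Theorem 2 is a worst-case statement and does not concern a particular network or dataset. Each hard task has one training and one validation example. They have vector labels and involve disjoint coordinates, which the conditional model (1) permits.

## 4 Conclusions

For well-specified tasks with smooth convex losses, this paper matched upper and lower query bounds for learning a Gaussian prior with bounded parameters. With an unknown mean and constant accuracy, each of up to $d/4$ learnable variances multiplies the worst-case cost by a factor of order $\sqrt d$. A polynomial global guarantee for diagonal priors must therefore use structure beyond convexity, smoothness and accurate meta-gradients.

Two questions remain open. One is the exact dependence on $\epsilon\to0$ when the mean is unknown. The other is the complexity when the examples within a task are i.i.d. The present construction does not cover that case, because repeated labels on a coordinate reveal its variance.

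## Appendix

### A.1 Proof of Lemma 1

We construct convex $3$-smooth losses for which (C1)–(C3) imply (2).

**Step 1: Removing popular cells.** The cells are disjoint by (C3), so $\sum_{s'}\sum_s\pi_s(\Omega_{s'})\le|\mathcal S|$. At least half of the indices $s'$ therefore satisfy

$$
\sum_{s\in\mathcal S}\pi_s(\Omega_{s'})\le2. \tag{3}
$$

Call this set $\mathcal S'$. Only its indices are used below.

**Step 2: Bumps with dimension-free curvature.** We use a result of Lasry and Lions (1986). If $\psi$ is bounded and $L$-Lipschitz, then

$$
\psi_\tau(x):=\sup_z\inf_{x'}\Big[\psi(x')+\frac{\|z-x'\|^2}{2\tau}-\frac{\|z-x\|^2}{\tau}\Big]
$$

has a $(2/\tau)$-Lipschitz gradient. The formula also shows that $\psi_\tau$ is $L$-Lipschitz, inherits the periods of $\psi$, and lies between $\psi-\tau L^2/2$ and $\psi$.

Extend $A_s$ periodically to $\tilde A_s\subset\mathbb R^p$, with period $2\Delta_l$ in coordinate $l$. Each period is twice the side of the box. Hence the extension changes neither the distances between the sets nor their distances from points of the box.

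Apply the result to $\psi:=\min\{1,\operatorname{dist}(\cdot,\tilde A_s)/w\}$ with $\tau=w^2/4$. Then convolve with a smooth probability kernel of radius $w/8$. This gives a smooth periodic $\tilde\psi$ with

$$
|\tilde\psi-\psi|\le\tfrac14,\qquad\|\nabla\tilde\psi\|\le1/w,\qquad\|\nabla^2\tilde\psi\|\le8/w^2.
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Put $B_s:=\chi\circ\tilde\psi$. Then $B_s=1$ on $A_s$, and $B_s$ vanishes near every point at distance at least $w$ from $\tilde A_s$. Also $\|\nabla B_s\|\le C/w$ and $\|\nabla^2B_s\|\le C/w^2$. Near any point, at most one bump is nonzero.

**Step 3: The task model.** The input of an example is a uniformly random table $f:\mathcal S'\to\{\pm1\}^k$. Its label is $(y_0,b)$, where $b\in\{\pm1\}^k$. Given $\theta$ and $f$, the label $y_0$ follows the base likelihood. The bits $b_i$ are independent of $y_0$ and of each other, with means $h_i(\Phi(\theta))$, where

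$$
h_i:=\frac12\sum_{s\in\mathcal S'}f_i(s)B_s .
$$

The training example uses one copy of the block. The validation example uses the other copy and an independent table.

Up to a constant, the loss is $\ell_0+G\circ\Phi$, where $G:=-\sum_{i=1}^k\log(1+b_ih_i)$. Since $|h_i|\le\frac12$, Step 2 gives $\|\nabla^2G\|\le Ck/w^2$. Choose $C_0$ so that this is at most $\frac1{10}$.

By periodicity, $\partial_lG$ has a zero within distance $\Delta_l$ of every point along coordinate $l$. Thus $|\partial_lG|\le\Delta_l/10$. The chain rule and (C1) yield

$$
|\partial_u^2(G\circ\Phi)|\le\frac1{10}\sum_l\big[(\partial_u\Phi_l)^2+\Delta_l|\partial_u^2\Phi_l|\big]\le\frac12\partial_u^2\ell_0 .
$$

The loss is therefore convex and $3$-smooth.

**Step 4: A good prior must give mass to the true cell.** Let $s$ be the true index, and let $\rho$ be the marginal of the output prior on the validation block. Both the true and the output prior are products, so training labels do not affect their validation predictions. Hence $\mathcal E$ is the KL divergence between the laws of the validation triple $(f,y_0,b)$ under $\pi_s$ and under $\rho$.

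Consider $\xi_i:=b_if_i(s)$. Given $\theta$, and averaging over $f$, these bits are independent with common mean $\frac12B_s(\Phi(\theta))$. Under $\rho$, every value of $\xi$ thus has probability at most
$$2^{-k}\big[1+(3/2)^k\rho(\Omega_s)\big].$$

Under $\pi_s$, each bit has mean at least $0.49$. KL divergence from a product measure is superadditive over coordinates. By Pinsker's inequality, the divergence of this law of $\xi$ from the uniform law is therefore at least $0.49^2k/2\ge0.12k$. Data processing gives

$$
\mathcal E\ge0.12k-\log\big[1+(3/2)^k\rho(\Omega_s)\big].
$$

If $\rho(\Omega_s)\le e^{-k}$, then $\mathcal E\ge2.4\epsilon-\log2>\epsilon$. Success therefore requires $\rho(\Omega_s)>e^{-k}$.

**Step 5: Finding that cell requires search.** This is an indistinguishability argument in the tradition of Nemirovski and Yudin (1983). Draw $s$ uniformly from $\mathcal S'$. For each example $e$, let $s_e\in\mathcal S'$ index the cell containing its parameter $\theta_e$, if there is one. Form $\tilde f_e$ by replacing the entry $f_e(s_e)$ with fresh uniform bits. If there is no such cell, put $\tilde f_e=f_e$.

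The label $b_e$ depends on $f_e$ only through the discarded entry. So, given $(s,\theta_e,y_{0,e})$, the pair $(b_e,\tilde f_e)$ is uniform. Let $\mathcal W$ consist of all triples $(y_{0,e},b_e,\tilde f_e)$ and the learner's random seed. Examples are independent given $s$, so (C2) shows that $\mathcal W$ is independent of $s$. By (C2) and (3), for all $e$ and $s'\in\mathcal S'$,

$$
\mathbb P(s_e=s'\mid\mathcal W)=\frac1{|\mathcal S'|}\sum_{s\in\mathcal S'}\mathbb P_s(\theta\in\Omega_{s'}\mid y_{0,e})\le\frac{2^{M+1}}{|\mathcal S'|}.
$$

Simulate the learner with the same labels, but with oracles built from the tables $\tilde f_e$. Its queries and output are then functions of $\mathcal W$.

An answer at $\theta$, including all derivatives and all label values, uses at most the table entry of the cell containing $\theta$. The real and simulated runs therefore agree unless a simulated query to some example $e$ lands in $\Omega_{s_e}$. This has probability at most $2^{M+1}Q/|\mathcal S'|$.

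The simulated output is independent of $s$. It meets the requirement of Step 4 with probability at most $J/|\mathcal S'|$. Thus $\frac23\le(2^{M+1}Q+J)/|\mathcal S'|$, which proves (2). ∎

### A.2 Proof of Theorem 1

We use three published facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973).

**(F2)** Let $\frac12I\preceq\nabla^2U\preceq LI$ on $\mathbb R^d$. Suppose we have value and gradient queries to $U$, and a point within unit distance of its minimizer. Then $\log\int e^{-U}$ can be estimated within $\eta$, with failure probability $\delta$, at cost polynomial in $d,L,1/\eta,\log(1/\delta)$. A sample within total variation $\delta$ of the density proportional to $e^{-U}$ has cost polynomial in $d,L,\log(1/\delta)$ (Lovász and Vempala 2006; Dwivedi et al. 2019; Ge, Lee, and Lu 2020).

**(F3)** Let functions $g_a$ be indexed by a box in $\mathbb R^q$ with sides at most $\Delta$. Suppose one of them is zero and $|g_a-g_{a'}|\le\Lambda\|a-a'\|_\infty$. For $T$ i.i.d. samples, the expected supremum of the deviations of their empirical means is at most $C\Delta\sqrt{q\,\mathbb E\Lambda^2/T}$ (van der Vaart 1998, Example 19.7 and Corollary 19.35).

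**Reduction to the evidence.** Let $(m_*,v_*)$ be the true parameters, and put

$$
\mathcal K(m,v):=\mathbb E\log\frac{Z_t(m_*,v_*)}{Z_t(m,v)}.
$$

The chain rule for KL divergence gives

$$
\mathcal E(\mathcal N(m,D_v))\le\mathcal K(m,v). \tag{4}
$$

Two scalar Gaussians with equal means and variances $a,a'\in[1,2]$ have divergence $\frac12(a/a'-1-\log(a/a'))\le(a-a')^2/4$. Data processing therefore gives

$$
\mathcal K(m_*,v)\le\frac d4\|v-v_*\|_\infty^2. \tag{5}
$$

**Uniform convergence.** Fix a task. Its full posterior under $(m,v)$ has the $\frac12$-strongly convex potential
$$U(\theta)=\ell_t(\theta)+\tfrac12(\theta-m)^\top D_v^{-1}(\theta-m).$$
Let $x$ be its mode, and let $x_*$ be the mode under the true prior.

Integration by parts gives $\mathbb E_{\rm post}\langle\nabla U,\theta-x\rangle=d$, so $\mathbb E_{\rm post}\|\theta-x\|^2\le2d$. Since $\|m\|,\|m_*\|\le d$,
$$\|x-x_*\|\le2\|\nabla U(x_*)\|\le\|x_*\|+4d.$$
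A draw from the true posterior has marginal law $\pi_*$. Jensen's inequality then gives $\mathbb E\|x_*\|^4\le Cd^4$.

Differentiating the Gaussian density shows that, throughout the parameter box,

$$
\|\nabla_{m,v}\log Z_t\|_1\le C\big(d+\mathbb E_{\rm post}\|\theta-m\|^2\big)\le\Lambda:=C(d^2+\|x_*\|^2).
$$

Here $\mathbb E\Lambda^2\le Cd^4$. By (F3) and Markov's inequality, the stated $T$ ensures that, with probability $0.99$,

$$
\sup_{m,v}\big|\hat F(m,v)-\hat F(m_*,v_*)-\mathcal K(m,v)\big|\le\epsilon/8. \tag{6}
$$

With probability $0.99$, all modes of all $T$ tasks also have polynomial norm. Gradient descent then supplies the starting points for (F2) at polynomial cost. The learner aborts if its budget is exceeded.

**Part (a).** The grid has at most $(d/\epsilon)^{M/2}$ points. One of them is within $\sqrt{\epsilon/d}$ of $v_*$ in the sup norm, so it satisfies $\mathcal K(m_*,v)\le\epsilon/4$ by (5).

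For fixed $v$, the function $\hat F$ is convex in $m$ by (F1). Its Hessian is an average of matrices $D_v^{-1}-D_v^{-1}\operatorname{Cov}_{\rm post}(\theta)D_v^{-1}\preceq I$. Fact (F2) gives its values to any inverse-polynomial accuracy, and finite differences then give its gradients. Projected gradient descent implements line 3 at polynomial cost per grid point.

Making all estimates succeed together, with probability $0.99$, costs only a further polynomial in $\log|\mathcal G|$. The output then minimizes $\hat F$ over the grid and the mean box within $\epsilon/4$. By (6), it has $\mathcal K\le3\epsilon/4$, and (4) concludes.

**Part (b).** Set $m=0$ and suppress it. If $\epsilon\ge M$, the argument of (a) suffices. Assume $\epsilon<M$, and let $\varphi_v$ be the prior density.

Use a coarse grid of $\lceil\sqrt{d/M}\rceil$ midpoints per axis. It has at most $(4d/M)^{M/2}$ points. The coarse point $\bar v$ nearest to $v$ satisfies $\|v-\bar v\|_\infty\le\frac12\sqrt{M/d}$. With $j(i)$ denoting the group of coordinate $i$,

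$$
\int\frac{\varphi_v^2}{\varphi_{\bar v}}=\prod_{i=1}^d\Big[1-\Big(\frac{v_{j(i)}}{\bar v_{j(i)}}-1\Big)^2\Big]^{-1/2}\le e^{M/4}. \tag{7}
$$

Also take a fine grid $\mathcal V$ with sup-norm covering radius $1/(100\sqrt{dT})$, so that $\log|\mathcal V|\le CM\log(dT)$. Let $v^\circ\in\mathcal V$ be nearest to $v_*$. By (5), $\mathcal K(v^\circ)\le\epsilon/4$. By Pinsker's inequality, the laws of all $T$ tasks under $v^\circ$ and $v_*$ are within total variation $0.01$.

For each task and coarse point $\bar v$, estimate $\log Z_t(\bar v)$ within $\epsilon/16$, and draw $N$ independent posterior samples $\theta^1,\dots,\theta^N$. For $v\in\mathcal V$, define

$$
\hat Z_t(v):=Z_t(\bar v)\,\frac1N\sum_{i=1}^N\frac{\varphi_v(\theta^i)}{\varphi_{\bar v}(\theta^i)}.
$$

Output the maximizer of $\sum_t\log\hat Z_t(v)$ over $\mathcal V$, computed with the estimated normalizers. This maximization uses no queries. By (F2), with probability $0.99$ all normalizer estimates are accurate and all samples agree with exact ones under a coupling. We may therefore analyze exact samples.

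*No candidate is much overestimated.* Given the tasks, the ratios $\hat Z_t(v)/Z_t(v)$ are independent over $t$ and have mean one. Apply Markov's inequality to their product and take a union bound. With probability $0.99$, every $v\in\mathcal V$ satisfies

$$
\frac1T\sum_t\log\frac{\hat Z_t(v)}{Z_t(v)}\le\frac{\log(100|\mathcal V|)}T\le\frac\epsilon{16}.
$$

*The candidate $v^\circ$ is not much underestimated.* Let $\bar v$ be its coarse point. The relative second moment of one importance sample is

$$
\frac{Z_t(\bar v)}{Z_t(v^\circ)}\cdot\frac{\int e^{-\ell_t}\varphi_{v^\circ}^2/\varphi_{\bar v}}{Z_t(v^\circ)}.
$$

For tasks generated under $v^\circ$, these two factors have expectations at most $1$ and $e^{M/4}$, by (7). Use Markov's inequality and then the total variation bound. Under the true prior, with probability $0.97$, the product is at most $(100T)^2e^{M/4}$ for every task.

Chebyshev's inequality with $N=e^{M/4}\cdot\mathrm{poly}$ now gives $\log[\hat Z_t(v^\circ)/Z_t(v^\circ)]\ge-\epsilon/16$ for all $t$, except with further probability $0.01$.

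On these events, the output $\hat v$ satisfies $\hat F(\hat v)\le\hat F(v^\circ)+\epsilon/4$. Equations (4) and (6) give excess risk at most $3\epsilon/4$. The failure probabilities sum to less than $1/3$. The query count is $(4d/M)^{M/2}e^{M/4}\cdot\mathrm{poly}$, which has the claimed form because $\epsilon<M$. ∎

### A.3 Proof of Theorem 2

We apply Lemma 1 twice, beginning with part (b). Each variance group supplies equally many coordinates to the training and validation blocks. Unused coordinates have mean zero and do not enter the likelihood.

Let $g(v):=\mathbb E\tanh^2(\sqrt v\,\zeta)$ for a standard normal $\zeta$. This function is continuous and strictly increasing. Put
$$c_0:=g(2)-g(1)\in(0,1),\qquad\alpha:=c_0/16.$$

In both constructions, a block contains $n$ centered coordinates $\theta_{j1},\dots,\theta_{jn}$ from each group $j$. Each has a logistic label $a_{ji}\in\{\pm1\}$ with loss $\log(2\cosh\theta_{ji})-a_{ji}\theta_{ji}$. For a direction $u$, define

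$$
S_j:=\frac\alpha{\sqrt n}\sum_{i=1}^n\tanh^2\theta_{ji}\in[0,\alpha\sqrt n],\qquad q_j:=\sum_{i=1}^nu_{ji}^2\operatorname{sech}^2\theta_{ji}.
$$

We have $|(\tanh^2)'|\le\operatorname{sech}$ and $|(\tanh^2)''|\le4\operatorname{sech}^2$. With Cauchy–Schwarz, these give

$$
(\partial_uS_j)^2\le\alpha^2q_j,\qquad|\partial_u^2S_j|\le4\alpha q_j/\sqrt n. \tag{8}
$$

Under any product prior, the centered $S_j$ are independent. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $\alpha^2/4\le\frac14$. Hence $\mathbb E\exp((S_j-\mathbb ES_j)^2)\le\sqrt2$, and

$$
\mathbb P(\|S-\mathbb ES\|\ge R)\le2^{M/2}e^{-R^2}. \tag{9}
$$

**Part (b).** After decreasing $c$, it suffices to treat $M\le d/2$ and $\epsilon\ge1$. Take $n=\lfloor d/(2M)\rfloor$, so that $nM\ge d/4$. Let $y_0=a$ and $\Phi=S$.

Here $\partial_u^2\ell_0=\sum_jq_j$, so (8) gives (C1). Given the absolute values $|\theta_{ji}|$, the labels $a_{ji}$ are independent fair coins. Thus $a$ is uniform and independent of $S$, which gives (C2).

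As $v$ varies, $\mathbb ES$ fills a cube of side $\alpha c_0\sqrt n$. Put $R:=\sqrt{M+k}$. Choose a maximal set $\mathcal S$ of points in this cube with pairwise distances above $4R+2w$. Let $\pi_s$ be the centered prior with $\mathbb ES=s$, and let $A_s$ be the ball of radius $R$ around $s$, intersected with the feature box.

For this $R$, the right side of (9) is below $e^{-k}<0.02$, so (C3) holds. If a product prior $\rho$ has $\rho(\Omega_s)>e^{-k}$, then (9) forces $\|\mathbb E_\rho S-s\|\le2R+w$. At most one $s$ can satisfy this, so $J\le1$.

By maximality, the balls of radius $4R+2w$ around $\mathcal S$ cover the cube. The unit ball has volume at most $(2\pi e/M)^{M/2}$. Therefore

$$
|\mathcal S|\ge\Big(\frac{\alpha^2c_0^2\,nM}{2\pi e(4R+2w)^2}\Big)^{M/2}\ge\Big(\frac{cd}{M+\epsilon}\Big)^{M/2}.
$$

Inequality (2) gives $Q+1\ge|\mathcal S|/(3\cdot2^{M+1})$. Absorbing the denominator into $c$ proves (b).

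**Part (a).** For $\epsilon\ge M$, the claim follows from (b), since $\mathcal P_M^0\subset\mathcal P_M$. Assume $1\le\epsilon<M$.

Take $n=\lfloor d/(2M)\rfloor-1\ge1$, so that $nM\ge d/6$. Add to each block one more coordinate $\omega_j$ from each group. Put

$$
\gamma:=\alpha/\sqrt M,\qquad V_j:=\gamma\omega_j-S_j .
$$

Add a label $z_j\in\{\pm1\}$ with loss $\log(2\cosh V_j)-z_jV_j$. All labels are conditionally independent. Set

$$
y_0:=(a,z),\qquad\Phi:=(S_1,\dots,S_M,\tanh V_1,\dots,\tanh V_M).
$$

The feature box has sides $\alpha\sqrt n$ and $2$.

*Condition (C1).* Let $r_j:=(\partial_uV_j)^2\operatorname{sech}^2V_j$. Then

$$
\partial_u^2\ell_0=\sum_j\big[q_j+r_j-(\tanh V_j-z_j)\,\partial_u^2S_j\big].
$$

By (8), the last term in each summand has magnitude at most $8\alpha q_j\le q_j/2$. Also $r_j\le2\gamma^2u_{\omega_j}^2+2\alpha^2q_j$. Thus

$$
\sum_j(q_j/2+r_j)\le\partial_u^2\ell_0\le2\|u\|^2.
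$$

Furthermore, $(\partial_u\tanh V_j)^2\le r_j$ and $|\partial_u^2\tanh V_j|\le2r_j+4\alpha q_j$. The left side of (C1) is therefore at most
$$\sum_j\big[(5\alpha^2+8\alpha)q_j+5r_j\big]\le5\,\partial_u^2\ell_0.$$

*The priors and condition (C2).* For a group with variance $v\in[1,2]$, choose the mean of $\gamma\omega_j$ to be the number $\mu(v)$ that solves

$$
\mathbb E\tanh V_j=0. \tag{10}
$$

The left side is continuous in $(\mu,v)$ and strictly increasing in $\mu$. It is nonpositive at $\mu=0$ and nonnegative at $\mu=\alpha\sqrt n$. So $\mu(v)$ exists, is unique, and is continuous. The mean of $\omega_j$ lies in $[0,\sqrt{nM}]$, so the resulting priors belong to $\mathcal P_M$.

By (10) and independence across groups, $z$ is uniform on $\{\pm1\}^M$. Sign symmetry again makes $a$ uniform and independent of $(\Phi,z)$. Conditioning on $y_0$ therefore raises the probability of any event about $\Phi$ by a factor of at most $2^M$. This is (C2).

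*The range of $\mu$.* We have $\operatorname{Var}V_j\le3\alpha^2$ and $|\tanh''|\le1$. Expanding (10) around $\mathbb EV_j$ gives $|\tanh\mathbb EV_j|\le\frac32\alpha^2$. Hence

$$
|\mu(v)-\alpha\sqrt n\,g(v)|=|\mathbb EV_j|\le2\alpha^2. \tag{11}
$$

The range of $\mu$ thus contains an interval $I$ of length at least $\alpha c_0\sqrt n-4\alpha^2\ge\alpha c_0\sqrt n/2$. For each $s\in I^M$, choose variances with $\mu(v_j)=s_j$, and call the resulting prior $\pi_s$.

*Condition (C3).* By (11) and sub-Gaussianity, $\mathbb E\cosh^4V_j\le C$. Also $\mathbb E\|\gamma\omega-s\|^2\le2\alpha^2<0.01$. By Markov's inequality, there is an absolute $C_1$ such that the event

$$
\|\gamma\omega-s\|\le1,\qquad\sum_j\cosh^4V_j\le C_1M \tag{12}
$$

has $\pi_s$-probability at least $0.98$. Let $A_s$ be its image under $\Phi$.

Suppose two parameters satisfy (12) for $s$ and $s'$ respectively, and their features are within distance $2w$. For each $j$,

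$$
|V_j-V_j'|\le|\sinh(V_j-V_j')|=|\tanh V_j-\tanh V_j'|\cosh V_j\cosh V_j'.
$$

Two applications of Cauchy–Schwarz give $\|V-V'\|_1\le2w\sqrt{C_1M}$. Also $\|S-S'\|_1\le2w\sqrt M$. Since $\gamma\omega=V+S$ and $w\ge1$, it follows that

$$
\|s-s'\|_1\le C_2w\sqrt M,\qquad C_2:=2\sqrt{C_1}+4.
$$

Let $\mathcal S$ be a maximal subset of $I^M$ with pairwise $\ell_1$ distances above $C_2w\sqrt M$. Then (C3) holds.

*Counting.* An $\ell_1$ ball of radius $R$ has volume $(2R)^M/M!\le(2eR/M)^M$. Maximality gives

$$
|\mathcal S|\ge\Big(\frac{|I|\sqrt M}{2eC_2w}\Big)^M\ge\Big(\frac{cd}{\epsilon}\Big)^{M/2}.
$$

Since $\epsilon<M$, we have $J\le e^k\le e^{20M}$. Inequality (2) then yields $Q+1\ge e^{-20M}|\mathcal S|/3$. Absorbing this factor into $c$ proves (a). ∎

### A.4 Proof of Corollary 1

The upper bounds are instances of Theorem 1. For the lower bounds, replace $\epsilon$ by $\max\{\epsilon,1\}$, which only makes learning easier. Theorem 2(a) then gives the claim for fixed $M$.

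Diagonal priors include the priors of every coarser partition. Theorem 2(a) with $M=\lfloor d/4\rfloor$ thus gives $d^{\Omega(d)}$ for $\mathcal P_d$.

Finally, let $c\le1$ be the constant of Theorem 2(b), and take $M=\lfloor cd/8\rfloor$. For every $\epsilon\le cd/8$, that theorem gives at least $2^M-1=2^{\Omega(d)}$ queries for $\mathcal P_d^0$. ∎
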